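# Beyond the Monte Carlo Rate for General Random Walk Kernels on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

General *random walk kernels* (RWKs) between labelled sparse graphs can be estimated without bias in time linear in the graph size $M$. The known estimators converge at the Monte Carlo rate, so error $\varepsilon$ costs a factor $\varepsilon^{-2}$. We construct unbiased random graph embeddings that reach error $\varepsilon$ in time $O(M\varepsilon^{-1-\eta})$ for every fixed $\eta>0$, plus a term independent of the graph size. They concentrate exponentially around the true kernel, with no conditioning. Their error scale is never larger than that of graph voyagers (GVoys), and can be exponentially smaller. The embedding dimension is optimal, and the number of adjacency matrix–vector products matches a bounded-precision lower bound up to a logarithmic factor. For a single pair of graphs we also give an elementary estimator which, at the cost of $m$ walks per vertex, improves the GVoys rate $m^{-1/2}$ to $M^{-1/2}m^{-3/2}$.

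## 1 INTRODUCTION

Random walk kernels compare two graphs through the label sequences that can be read along their walks. Direct evaluation tracks pairs of vertices, which takes quadratic time even for sparse inputs. Randomization makes the time linear. This paper concerns the remaining cost, that of accuracy.

**Random walk kernels.** A graph $G$ has $N$ vertices, edge set $E$, size $M=N+|E|$, vertex labels in $\{1,\dots,N_L\}$, adjacency matrix $\mathbf A$, and start and stop vectors $\mathbf v,\mathbf w\in\mathbb R^N$. We allow real edge weights. The vertices of the direct product $G_1\times G_2$ are the pairs with equal labels. Let $\mathbf A_\times,\mathbf v_\times,\mathbf w_\times$ be the restrictions of $\mathbf A_1\otimes\mathbf A_2$, $\mathbf v_1\otimes\mathbf v_2$, $\mathbf w_1\otimes\mathbf w_2$ to these pairs. For real coefficients $(\mu_k)$, the general RWK is

$$\mathrm K(G_1,G_2)=\sum_{k\ge0}\mu_k\,\mathbf v_\times^\top\mathbf A_\times^k\mathbf w_\times.\tag{1}$$

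**Time complexity.** Choromanski, Reid, Sehanobish and Dubey (2025) introduced GVoys, which estimate (1) without bias in time $O(Nm)$ using $m$ walks per vertex. They prove deviations of order $m^{-1/2}$ around a mean *conditioned* on certain shared random signs, and leave unconditional concentration open. The later methods reviewed in Sec. 2 have the same square-root rate. We therefore ask:

*Can unbiased, linear-time embeddings of labelled graphs concentrate around the true RWK, and do so faster than the Monte Carlo rate?*

We show that they can. Our *two-way features* (TWFs) assign a vector $\phi(G)$ to each graph separately. The kernel estimate is $\phi(G_1)^\top\mathbf J\phi(G_2)$, where $\mathbf J$ is a diagonal sign matrix. For fixed $\eta>0$, **error $\varepsilon\Lambda$ with probability $1-\delta$ takes expected time**

$$O\!\left(M\Big(\frac{\log(1/\delta)}{\varepsilon}\Big)^{1+\eta}+\sqrt{N_L}\Big(\frac{\log(1/\delta)}{\varepsilon}\Big)^{C_\eta}\right)\tag{2}$$

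per graph, for a constant $C_\eta$. The scale $\Lambda$ is defined in (5). In standard cases it is $O(\sqrt{\mathrm K(G_1,G_1)\mathrm K(G_2,G_2)})$, so $\varepsilon$ is the error in the normalized kernel.

**Paper organization.** Sec. 2 discusses earlier work. Sec. 3 develops the algorithm and bounds its cost. Sec. 4 states the guarantees and lower bounds. Secs 5 and 6 conclude and discuss limitations. The Appendix contains the proofs for Sec. 4.

## 2 RELATED WORK

Vishwanathan et al. (2010) developed the classical algorithms for RWKs, and Kang et al. (2012) gave fast low-rank approximations of the geometric kernel. Following GVoys, Iamaletdinov et al. (2026) proposed a direct sampler for degree-normalized, edge-labelled graphs. Its cost does not depend on the graph size. Its error bound decays as the inverse square root of the work. For labelled geometric kernels $\mu_k=\lambda^k$, the bound is finite only if $\lambda$ is below the reciprocal of the number of labels.

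Each term of (1) is an inner product of two tensor trains, so tensor sketches also apply (Ahle et al., 2020; Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026; Camaño et al., 2026). These can give unconditional guarantees on our scale, but need a sketch size of order $\varepsilon^{-2}$, and hence time at least $M\varepsilon^{-2}$. They are the strongest baseline we know on this scale. The sketch of Heddes et al. (2026) runs in input-sparsity time, but its error is relative to the product of the Frobenius norms of all factors. For unweighted graphs that product grows like $|E|^k$.

Hutch++ (Meyer et al., 2021) estimates the trace of a positive semidefinite matrix from $O(1/\varepsilon)$ matrix–vector products. The work closest to ours is Hutch# (Chen et al., 2026). It attains this rate for the Frobenius norm by adding a left and a right sketch and subtracting a two-sided one. **Our identity (8) with a single cut is the bilinear form of Hutch#.** Applying Hutch# at one cut of a long walk is not enough, since it requires exact inner products on the unsketched side, and these are again RWKs. We show that all cuts can be corrected simultaneously, with an error only linear in the walk length and with control of high moments.

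Several other ingredients are borrowed. The arrays $\mathbf P_t,\mathbf Q_t$ below are the sketches used by Kressner et al. (2023) for low-rank approximation. The telescoping in (8) resembles doubly robust policy evaluation (Jiang and Li, 2016). Random truncation is a standard way to remove bias (Rhee and Glynn, 2015). The heavy/light split in Thm. 4.2 is familiar from join size estimation (Ganguly et al., 1996).

## 3 TWO-WAY FEATURES (TWFs)

We count real arithmetic operations and Gaussian or uniform draws at unit cost. An unmarked norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$.

### 3.1 Preliminaries: Label Sequence Features

**Exact features.** Let $\mathbf D_c$ be the diagonal indicator matrix of label $c$. As in Gärtner et al. (2003), define

$$\mathbf x_k(G)[c_0,\dots,c_k]=\mathbf v^\top\mathbf D_{c_0}\mathbf A\mathbf D_{c_1}\cdots\mathbf A\mathbf D_{c_k}\mathbf w .$$

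The projection onto equally labelled pairs is $\sum_c\mathbf D_c\otimes\mathbf D_c$. Expanding it at every step of (1) gives

$$\mathrm K(G_1,G_2)=\sum_{k\ge0}\mu_k\langle\mathbf x_k(G_1),\mathbf x_k(G_2)\rangle.\tag{3}$$

To handle large alphabets, write each label as two digits in base $b=\lceil\sqrt{N_L}\rceil$. Let $\mathbf D'_\sigma$ and $\mathbf D''_\sigma$ indicate the vertices whose first, respectively second, digit is $\sigma$. Fix $k$ and put $\ell=2(k+1)$. Up to extra zero coordinates, $\mathbf x=\mathbf x_k(G)$ is

$$\mathbf x[\sigma_1,\dots,\sigma_\ell]=\mathbf v^\top\mathbf B_1(\sigma_1)\cdots\mathbf B_\ell(\sigma_\ell)\mathbf w.\tag{4}$$

Here $\mathbf B_1(\sigma)=\mathbf D'_\sigma$, $\mathbf B_t(\sigma)=\mathbf A\mathbf D'_\sigma$ for odd $t\ge3$, and $\mathbf B_t(\sigma)=\mathbf D''_\sigma$ for even $t$.

**Error scales.** A *schedule* is a nonincreasing sequence $\pi_k\in(0,1]$ with $s_\pi:=\sum_k(k+1)^5\pi_k<\infty$. It divides the work among walk lengths. One choice for all kernels is $\pi_k=(k+1)^{-7}$. Let $\Delta_i>0$ bound the absolute row sums of $\mathbf A_i$. Define

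$$\Lambda=\sum_k\frac{|\mu_k|}{\pi_k}\|\mathbf x_k(G_1)\|\,\|\mathbf x_k(G_2)\|,\qquad
\Gamma=\Big(\prod_{i=1}^2\|\mathbf v_i\|_1\|\mathbf w_i\|_\infty\Big)\sum_k\frac{|\mu_k|}{\pi_k}(\Delta_1\Delta_2)^k.\tag{5}$$

Since $\|\mathbf x_k\|\le\|\mathbf x_k\|_1\le\|\mathbf v\|_1\|\mathbf w\|_\infty\Delta^k$, we have $\Lambda\le\Gamma$.

### 3.2 One-Way Sketches and the Monte Carlo Rate

For each digit $\sigma$, draw matrices $\mathbf S_t(\sigma)$ for $1\le t<\ell$ and $\mathbf T_t(\sigma)$ for $1<t\le\ell$, all with independent $\mathcal N(0,1/r)$ entries. They are $r\times r$, except that $\mathbf S_1(\sigma)$ and $\mathbf T_\ell(\sigma)$ are $r\times1$. Define prefix and suffix sketches by their columns:

$$\mathbf U_t[:,\sigma_1\dots\sigma_t]=\mathbf S_t(\sigma_t)\cdots\mathbf S_1(\sigma_1),\qquad
\mathbf V_t[:,\sigma_{t+1}\dots\sigma_\ell]=\mathbf T_{t+1}(\sigma_{t+1})\cdots\mathbf T_\ell(\sigma_\ell),$$

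with $\mathbf U_0=\mathbf V_\ell=1$. These exponentially wide matrices are never formed. Their action on (4) is computed by two sweeps:

$$\begin{aligned}
\mathbf L_0&=\mathbf v^\top,&\mathbf L_t&=\sum_\sigma\mathbf S_t(\sigma)\mathbf L_{t-1}\mathbf B_t(\sigma)&&(1\le t<\ell),\\
\mathbf R_\ell&=\mathbf w,&\mathbf R_{t-1}&=\sum_\sigma\mathbf B_t(\sigma)\mathbf R_t\mathbf T_t(\sigma)^\top&&(1<t\le\ell).
\end{aligned}\tag{6}$$

Either sweep alone is an ordinary tensor train sketch, with error of order $\sqrt{\ell/r}$.

### 3.3 Towards the Faster Rate

We let each sweep correct the other. Define the arrays

$$\mathbf P_t=\big(\mathbf L_{t-1}\mathbf B_t(\sigma)\mathbf R_t\big)_\sigma\quad(1\le t\le\ell),\qquad
\mathbf Q_t=\mathbf L_t\mathbf R_t\quad(1\le t<\ell).\tag{7}$$

Unrolling (6) shows that, as vectors, $\mathbf P_t=(\mathbf U_{t-1}\otimes\mathbf I_b\otimes\mathbf V_t)\mathbf x$ and $\mathbf Q_t=(\mathbf U_t\otimes\mathbf V_t)\mathbf x$. Let $\mathbf P(\mathbf x)$ and $\mathbf Q(\mathbf x)$ be their concatenations over $t$.

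Put $\mathbf F_t=\mathbf U_t^\top\mathbf U_t\otimes\mathbf I$ and $\mathbf H_t=\mathbf I\otimes\mathbf V_t^\top\mathbf V_t$, both acting on $\mathbb R^{b^\ell}$. Then

$$\langle\mathbf P(\mathbf x),\mathbf P(\mathbf y)\rangle-\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle=\mathbf x^\top\mathbf W\mathbf y,\qquad
\mathbf W=\sum_{t=1}^{\ell}\mathbf F_{t-1}\mathbf H_t-\sum_{t=1}^{\ell-1}\mathbf F_t\mathbf H_t.$$

Since $\mathbf H_\ell=\mathbf I$, we have $\mathbf W=\mathbf F_{\ell-1}-\sum_{t<\ell}(\mathbf F_t-\mathbf F_{t-1})\mathbf H_t$. Since $\mathbf F_0=\mathbf I$, we also have $\mathbf I=\mathbf F_{\ell-1}-\sum_{t<\ell}(\mathbf F_t-\mathbf F_{t-1})$. Subtracting,

$$\boxed{\ \mathbf I-\mathbf W=\sum_{t=1}^{\ell-1}(\mathbf F_t-\mathbf F_{t-1})(\mathbf H_t-\mathbf I).\ }\tag{8}$$

Every term is a forward error multiplied by an independent backward error, and the terms are martingale differences. This reduces the error from $\sqrt{\ell/r}$ to $\ell/r$.

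### 3.4 Two-Way Features for General RWKs

It remains to compress the arrays and combine all walk lengths.

**Algorithm 1** (two-way features)

**Input:** coefficients $\mu$, schedule $\pi$, accuracy parameter $m\ge1$, even integer $q\ge2$.

*Once, for all graphs:*

1. Draw $\tau\sim\mathrm{Unif}(0,1)$. Call $k$ *active* if $\tau\le\rho_k:=\min(1,m\pi_k)$.
2. For each active $k$, set
$$\ell=2(k+1),\quad m_k=\lceil m\pi_k\rceil,\quad r=400q\ell m_k,\quad d=400q\ell^2m_k^2.$$
Draw the matrices of Sec. 3.2. Also draw $\boldsymbol\Omega_k^+,\boldsymbol\Omega_k^-$ with $d$ rows and independent $\mathcal N(0,1/d)$ entries.
3. Set $\mathbf J=\bigoplus_{k\text{ active}}\operatorname{sgn}(\mu_k)(\mathbf I_d\oplus-\mathbf I_d)$, with $\operatorname{sgn}(0)=1$.

*For each graph $G$:*

4. For each active $k$, compute (6) and (7).

**Output:** $\displaystyle\phi(G)=\bigoplus_{k\text{ active}}\sqrt{|\mu_k|/\rho_k}\,\Big(\boldsymbol\Omega_k^+\mathbf P(\mathbf x_k(G)),\ \boldsymbol\Omega_k^-\mathbf Q(\mathbf x_k(G))\Big)$.

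Almost surely the active lengths form a finite initial segment.

**Multiple graphs.** For a dataset, the estimated Gram matrix has the low-rank form $\boldsymbol\Phi\mathbf J\boldsymbol\Phi^\top$. As with GVoys, building and applying it takes time linear in the number of graphs.

### 3.5 Time Complexity and Dimension

Call $(\gamma,C)$, with $\gamma\ge1$ and $C\ge4$, *admissible* if every matrix product with dimensions $r,r,n$, in any order, costs $O(nr^\gamma+r^C)$ operations.

Let $\omega(1,1,\beta)$ be the exponent of matrix multiplication with dimensions $r,r,r^\beta$. It does not depend on their order. Lotti and Romani (1983) proved that

$$\lim_{\beta\to\infty}\big(\omega(1,1,\beta)-\beta\big)=1.$$

Given $\eta>0$, choose an integer $\beta$ with $\omega(1,1,\beta)<\beta+1+\eta$. Cutting $n$ into $\lceil n/r^\beta\rceil$ blocks gives cost $O(nr^{1+\eta}+r^{\beta+1+\eta})$. Hence **$(1+\eta,C_\eta)$ is admissible** for some $C_\eta$. Square blocks show that $(1.81,4)$ is admissible by Strassen (1969), and $(1.38,4)$ by Coppersmith and Winograd (1990).

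**Proposition 3.1** (Cost of TWFs). *Let $(\gamma,C)$ be admissible. In expectation, Alg. 1 has dimension $O(s_\pi qm^2)$, uses $O(s_\pi qm)$ products of $\mathbf A$ or $\mathbf A^\top$ with a vector per graph, and takes time*

$$O\Big(s_\pi\big[M(qm)^\gamma+\sqrt{N_L}\,(qm)^C\big]\Big)$$

*per graph, including steps 1–3.*

*Proof.* Fix an active $k$ and write $r=\ell r'$, where $r'=400qm_k$. At position $t$, let $n_\sigma$ count the vertices whose relevant digit is $\sigma$, so that $\sum_\sigma n_\sigma=N$.

The factor $\mathbf A$ in $\mathbf B_t(\sigma)$ is common to all $\sigma$. So position $t$ of (6) and (7) needs at most $2r$ sparse matrix–vector products. It also needs three dense products with dimensions at most $r,r,n_\sigma$ for each $\sigma$, and one with dimensions $r,r,N$. Split each dense product into $\ell^2$ products with $r'$ in place of $r$. All positions together then cost $O(\ell^3(Mr'^\gamma+br'^C))$.

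Drawing the Gaussian matrices and applying $\boldsymbol\Omega_k^\pm$ costs $O(d\ell br^2)=O(\ell^5br'^4)$. Length $k$ contributes $2d$ coordinates and at most $2\ell r$ sparse products.

Finally, $k$ is active with probability $\rho_k$, and $\rho_km_k^c\le(2m)^c\pi_k$ for every $c\ge1$. Summing over $k$ proves all three bounds. ∎

## 4 THEORETICAL ANALYSIS

Our main result is the following.

**Theorem 4.1** (TWFs are unbiased and beat the Monte Carlo rate). *Suppose $\Lambda<\infty$, and let $\widehat{\mathrm K}=\phi(G_1)^\top\mathbf J\phi(G_2)$ be computed by Alg. 1. The two graphs may coincide. Then $\mathbb E\widehat{\mathrm K}=\mathrm K:=\mathrm K(G_1,G_2)$, and*

$$\|\widehat{\mathrm K}-\mathrm K\|_{L^q}\le\frac{3\Lambda}{m},\qquad
\Pr\Big(|\widehat{\mathrm K}-\mathrm K|>\frac{9\Lambda}{m}\Big)\le3^{-q}.\tag{9}$$

*In particular, fix a schedule and $\eta>0$, and let $\varepsilon,\delta\in(0,\tfrac12)$. Error at most $\varepsilon\Lambda$ with probability at least $1-\delta$ is achieved in expected time (2) and expected dimension $O(\varepsilon^{-2}\log(1/\delta))$.*

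*Proof sketch.* A martingale moment inequality bounds the error of either sweep by $\alpha=20\sqrt{q\ell/r}$. A second application, to (8), gives $\alpha^2$. Compression and truncation add errors of the same order. See App. A.1. □

**Comparison with GVoys.** Theorem 4.2 of Choromanski et al. (2025) concerns unweighted graphs with maximum degrees $\Delta_i$. It writes $\mu_k=\sum_jf_jf_{k-j}$ and assumes that $c(G_i)=\sum_j\sqrt{|f_j|}\,u_i^j$ is finite, where $u_i=\Delta_i/\sqrt{1-p_{\rm halt}}$ and $p_{\rm halt}$ is the halting probability. Its conditional deviations are of order $\Gamma_{\rm GV}\sqrt{\log(1/\delta)/m}$, where

$$\Gamma_{\rm GV}=c(G_1)^2c(G_2)^2\|\mathbf v_1\|_1\|\mathbf w_1\|_1\|\mathbf v_2\|_1\|\mathbf w_2\|_1.$$

Take $\pi_k=(1-p_{\rm halt})^k$. Since $\sum_k|\mu_k|(u_1u_2)^k\le\big(\sum_j|f_j|(u_1u_2)^j\big)^2\le c(G_1)^2c(G_2)^2$, we obtain

$$\Lambda\le\Gamma\le\Gamma_{\rm GV}.$$

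So Thm. 4.1 applies whenever that theorem does. The gap between the scales can be exponential in the walk length. For example, take $K_{n,n}$ with each of $n$ labels used once per side and with $\mathbf v,\mathbf w$ uniform. Then $\|\mathbf x_k\|=n^{-(k+1)/2}\|\mathbf x_k\|_1$.

The conditioning cannot simply be dropped from the GVoys bound. Let $\mu=(1,0,0,\dots)$, let $G_i$ be one edge with both ends labelled $i$, and let $\mathbf v_i=\mathbf w_i=\mathbf e_1$. The kernel is $0$, but the estimator with shared signs equals $\pm1$ for every $m$.

**Normalized kernels.** Write $\mathrm K_{ii}=\mathrm K(G_i,G_i)$.

- Suppose $\mu_k\ge0$, with $\mu_k=0$ for $k>L$. Choose $\pi_k=1$ for $k\le L$, with $s_\pi=O((L+1)^6)$. Then $\Lambda\le\sqrt{\mathrm K_{11}\mathrm K_{22}}$ by Cauchy–Schwarz.
- Suppose $\mathbf v_i=\mathbf w_i$. In $G_i\times G_i$ we have $\|\mathbf x_k\|^2=\mathbf v_\times^\top\mathbf A_\times^k\mathbf v_\times\le\|\mathbf A_i\|_{\rm op}^{2k}\|\mathbf x_0\|^2$. For $\mu_k=\lambda^k$ with $0\le\lambda\|\mathbf A_i\|_{\rm op}^2\le\theta<1$, the schedule $(k+1)^{-7}$ therefore gives $\Lambda=O_\theta(\sqrt{\mathrm K_{11}\mathrm K_{22}})$.

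On the coarser scale $\Gamma$, plain walk sampling with budget $Mm$ has error of order $(Mm)^{-1/2}$. This rate can be improved too, and without fast matrix multiplication.

**Theorem 4.2** (A faster rate for a single pair). *Fix a schedule, suppose $\Gamma<\infty$, and let $M$ be the total size of $G_1$ and $G_2$. For every $m\ge1$ there is an unbiased estimator $\widetilde{\mathrm K}$, computable in expected time $O(Mm)$, with*

$$\|\widetilde{\mathrm K}-\mathrm K\|_{L^2}\le\frac{\sqrt3\,\Gamma}{M^{1/2}m^{3/2}}.$$

*Proof sketch.* Few label sequences have large probability, and their contribution can be computed exactly. The rest is estimated from collisions between sampled walks. See App. A.2. □

Thus error $\varepsilon\Gamma$ costs $O(M+(M/\varepsilon)^{2/3})$, which improves on $\varepsilon^{-2}$ whenever $\varepsilon\ll M^{-1/2}$. The median of $O(\log(1/\delta))$ runs gives confidence $1-\delta$.

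Finally, two of the three costs in Prop. 3.1 have essentially the best possible dependence on accuracy.

**Theorem 4.3** (Lower bounds). *Let $\varepsilon>0$ be sufficiently small, and allow $\varepsilon^{-2}$ labels.*

*(a) Let $\mu=(1,0,0,\dots)$. Consider a random embedding with any bilinear estimator whose mean squared error is at most $\varepsilon^2\mathrm K_{11}\mathrm K_{22}$ for all pairs. Its expected dimension is $\Omega(\varepsilon^{-2})$.*

*(b) Let $\mu=(0,1,0,\dots)$. Consider an algorithm that accesses $\mathbf A_1,\mathbf A_2$ only through adaptive products with vectors of $B$-bit integers. If its error is at most $\varepsilon\sqrt{\mathrm K_{11}\mathrm K_{22}}$ with probability $2/3$ on all sparse unweighted graphs, then in the worst case it uses $\Omega\big(\varepsilon^{-1}/(B+\log\varepsilon^{-1})\big)$ products.*

*Proof sketch.* Part (a) is a rank argument. Part (b) adapts the Gap-Hamming reduction of Meyer et al. (2021). See App. A.3. □

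## 5 CONCLUSION

We have constructed unbiased embeddings for general RWKs on labelled graphs that concentrate exponentially around the true kernel. They remain linear in graph size and dataset size. Their cost per edge is $\varepsilon^{-1-\eta}$, against $\varepsilon^{-2}$ for one-way sketches, and their dimension is optimal.

## 6 ADDITIONAL DISCUSSION

The results are theoretical, and we report no experiments. The time saving in Thm. 4.1 relies on fast matrix multiplication, whose constants are impractical for small $\eta$. With schoolbook multiplication only the number of sparse products improves. Thm. 4.2 has no such restriction, but it treats the two graphs jointly and does not produce embeddings.

Because $\mathbf J$ is indefinite, the estimated Gram matrix need not be positive semidefinite. We do not know whether the same running time is possible with $\mathbf J=\mathbf I$. Thm. 4.3(b) is a query bound, and a matching lower bound on unrestricted running time remains open.

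# Appendix

## A THEORY

### A.1 Proof of Thm. 4.1: TWFs are unbiased and beat the Monte Carlo rate

The first three lemmas are versions of standard estimates; compare Ahle et al. (2020) for compositions of sketches. We prove them in the form we need.

**Lemma A.1.** *Let $\mathbf S$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries, and let $\mathbf Z$ be fixed. Then $\xi=\langle\mathbf S^\top\mathbf S-\mathbf I,\mathbf Z\rangle$ has mean zero, and $\|\xi\|_{L^j}\le2.5\sqrt{j/r}\,\|\mathbf Z\|$ for $2\le j\le r$.*

*Proof.* Assume $\|\mathbf Z\|=1$. The eigenvalues $\lambda_a$ of the symmetric part of $\mathbf Z$ satisfy $\sum_a\lambda_a^2\le1$. By rotation invariance, $\xi$ has the law of $r^{-1}\sum_{i\le r}\sum_a\lambda_a(g_{ia}^2-1)$ with independent standard Gaussians $g_{ia}$.

For $|u|\le1/4$ we have $\mathbb Ee^{u(g^2-1)}\le e^{2u^2}$. Hence $\mathbb Ee^{\theta\xi}\le e^{2\theta^2/r}$ for $|\theta|\le r/4$. Take $\theta=\sqrt{jr}/4$ and use $|\xi|^j\le(j/(e\theta))^je^{\theta|\xi|}$. This gives

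$$\|\xi\|_{L^j}\le2^{1/j}\cdot4e^{-7/8}\sqrt{j/r}\le2.5\sqrt{j/r}.\qquad∎$$

**Lemma A.2.** *Let $q$ be even with $2\le q\le r$, and let $\mathbf S_1,\dots,\mathbf S_n$ be independent matrices as in Lemma A.1. Let $\mathbf Z_t$ depend only on $\mathbf S_1,\dots,\mathbf S_{t-1}$ and on randomness independent of all the $\mathbf S_i$. Then*

$$\Big\|\sum_t\langle\mathbf S_t^\top\mathbf S_t-\mathbf I,\mathbf Z_t\rangle\Big\|_{L^q}^2\le\frac{100q}{r}\sum_t\big\|\,\|\mathbf Z_t\|\,\big\|_{L^q}^2.$$

*Proof.* First fix $a\in\mathbb R$ and $\mathbf Z$. Let $\xi$ be as in Lemma A.1, let $\xi'$ be an independent copy, and put $z=2.5\|\mathbf Z\|/\sqrt r$. Odd moments of $\xi-\xi'$ vanish. For $1\le j\le q/2$,

$$\mathbb E(\xi-\xi')^{2j}\le(8jz^2)^j,\qquad
\binom q{2j}\le\binom{q/2}{j}\frac{(2q)^j\,j!}{(2j)!}\le\binom{q/2}{j}\Big(\frac{2q}{j}\Big)^j.$$

For the binomial bound, separate the even and odd factors of $q(q-1)\cdots(q-2j+1)$ and bound each odd factor by $q$. Jensen's inequality now gives

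$$\mathbb E(a+\xi)^q\le\mathbb E(a+\xi-\xi')^q\le(a^2+16qz^2)^{q/2}=\Big(a^2+\frac{100q}{r}\|\mathbf Z\|^2\Big)^{q/2}.$$

Let $\Sigma_t$ be the $t$-th partial sum in the statement. Apply this bound conditionally, with $a=\Sigma_{t-1}$ and $\mathbf Z=\mathbf Z_t$. The triangle inequality in $L^{q/2}$ yields

$$\|\Sigma_t\|_{L^q}^2\le\|\Sigma_{t-1}\|_{L^q}^2+\frac{100q}{r}\big\|\,\|\mathbf Z_t\|\,\big\|_{L^q}^2.$$

Sum over $t$. ∎

Collect the columns of all the $\mathbf S_t(\sigma)$ into one Gaussian matrix $\mathbf S_t$, ordered so that

$$\mathbf U_t=\mathbf S_t\overline{\mathbf U}_t,\qquad\overline{\mathbf U}_t:=\mathbf U_{t-1}\otimes\mathbf I_b.$$

For a vector $\mathbf x$ indexed by digit strings, let $\mathbf x_{(t)}$ be its reshaping into a matrix with rows indexed by the first $t$ digits. From now on assume $\alpha:=20\sqrt{q\ell/r}\le1$.

**Lemma A.3** (One sweep). *Let $\mathbf U$ be any of the $\mathbf U_t$ or $\mathbf V_t$. For fixed matrices $\mathbf X,\mathbf Y$,*

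$$\big\|\,\|\mathbf X^\top(\mathbf U^\top\mathbf U-\mathbf I)\mathbf Y\|\,\big\|_{L^q}\le\alpha\|\mathbf X\|\|\mathbf Y\|,\tag{10}$$

$$\big\|\,\|\mathbf U\mathbf X\|\,\|\mathbf U\mathbf Y\|\,\big\|_{L^q}\le2\|\mathbf X\|\|\mathbf Y\|.\tag{11}$$

*Bound (11) also holds with $\mathbf U\otimes\mathbf I$ or $\mathbf I\otimes\mathbf U$ in place of $\mathbf U$.*

*Proof.* For a given $\mathbf U$, everything follows from (10) for vectors. Summing squared entries and using the triangle inequality in $L^{q/2}$ gives (10) for matrices. Summing over columns gives $\big\|\,\|\mathbf U\mathbf X\|^2\big\|_{L^q}\le(1+\alpha)\|\mathbf X\|^2$, and Cauchy–Schwarz then gives (11). An extra identity factor amounts to reshaping $\mathbf X$ and $\mathbf Y$.

We prove the vector case for $\mathbf U_t$ by induction. The case $t=0$ is trivial. By telescoping,

$$\mathbf x^\top(\mathbf U_t^\top\mathbf U_t-\mathbf I)\mathbf y=\sum_{u=1}^t\langle\mathbf S_u^\top\mathbf S_u-\mathbf I,\mathbf Z_u\rangle,\qquad
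\mathbf Z_u=(\overline{\mathbf U}_u\mathbf x_{(u)})(\overline{\mathbf U}_u\mathbf y_{(u)})^\top.$$

By (11) for $\mathbf U_{u-1}$, we have $\big\|\,\|\mathbf Z_u\|\,\big\|_{L^q}\le2\|\mathbf x\|\|\mathbf y\|$. Lemma A.2 bounds the $L^q$ norm of the sum by $20\sqrt{qt/r}\,\|\mathbf x\|\|\mathbf y\|\le\alpha\|\mathbf x\|\|\mathbf y\|$. For $\mathbf V_t$, reverse the order of the digits. ∎

**Lemma A.4** (Two sweeps). *For all $\mathbf x,\mathbf y\in\mathbb R^{b^\ell}$, we have $\mathbb E\,\mathbf x^\top\mathbf W\mathbf y=\langle\mathbf x,\mathbf y\rangle$ and*

$$\|\mathbf x^\top(\mathbf W-\mathbf I)\mathbf y\|_{L^q}\le\frac{400q\ell}{r}\|\mathbf x\|\|\mathbf y\|.$$

*Proof.* The $t$-th term of (8) equals

$$\big[\overline{\mathbf U}_t^\top(\mathbf S_t^\top\mathbf S_t-\mathbf I)\overline{\mathbf U}_t\big]\otimes(\mathbf V_t^\top\mathbf V_t-\mathbf I).$$

Therefore $\mathbf x^\top(\mathbf I-\mathbf W)\mathbf y=\sum_{t<\ell}\langle\mathbf S_t^\top\mathbf S_t-\mathbf I,\mathbf Z_t\rangle$, where

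$$\mathbf Z_t=(\overline{\mathbf U}_t\mathbf x_{(t)})(\mathbf V_t^\top\mathbf V_t-\mathbf I)(\overline{\mathbf U}_t\mathbf y_{(t)})^\top.$$

The matrix $\mathbf Z_t$ depends only on $\mathbf S_1,\dots,\mathbf S_{t-1}$ and the backward matrices. So each summand has mean zero.

Condition on the forward matrices and apply (10) to $\mathbf V_t$. Then apply (11) to $\overline{\mathbf U}_t$. This gives

$$\big\|\,\|\mathbf Z_t\|\,\big\|_{L^q}\le\alpha\,\big\|\,\|\overline{\mathbf U}_t\mathbf x_{(t)}\|\,\|\overline{\mathbf U}_t\mathbf y_{(t)}\|\,\big\|_{L^q}\le2\alpha\|\mathbf x\|\|\mathbf y\|.$$

Lemma A.2 bounds the $L^q$ norm of the sum by $10\sqrt{q\ell/r}\cdot2\alpha\|\mathbf x\|\|\mathbf y\|=\alpha^2\|\mathbf x\|\|\mathbf y\|$. ∎

*Proof of Thm. 4.1.* Regard the Gaussian matrices as drawn for every $k$, independently of $\tau$. Fix $k$, and write $\mathbf x=\mathbf x_k(G_1)$, $\mathbf y=\mathbf x_k(G_2)$, $\kappa_k=\langle\mathbf x,\mathbf y\rangle$ and $a_k=\|\mathbf x\|\|\mathbf y\|$. The choice of $r$ gives $\alpha^2=1/m_k\le1$. Let

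$$Y_k=\langle\boldsymbol\Omega_k^+\mathbf P(\mathbf x),\boldsymbol\Omega_k^+\mathbf P(\mathbf y)\rangle-\langle\boldsymbol\Omega_k^-\mathbf Q(\mathbf x),\boldsymbol\Omega_k^-\mathbf Q(\mathbf y)\rangle.$$

**Compression.** Apply (11) successively to the two independent sweeps. Each of $\|\mathbf P_t(\mathbf x)\|^2$ and $\|\mathbf Q_t(\mathbf x)\|^2$ has $L^q$ norm at most $4\|\mathbf x\|^2$. Summing over $t$ and using Cauchy–Schwarz,

$$\big\|\,\|\mathbf P(\mathbf x)\|\,\|\mathbf P(\mathbf y)\|\,\big\|_{L^q}\le4\ell a_k,$$

and likewise for $\mathbf Q$. Condition on the sweeps and apply Lemma A.1 to $\boldsymbol\Omega_k^\pm$. The difference $Y_k-\mathbf x^\top\mathbf W\mathbf y$ has mean zero and $L^q$ norm at most

$$2\cdot2.5\sqrt{q/d}\cdot4\ell a_k=a_k/m_k.$$

Together with Lemma A.4, this gives

$$\mathbb EY_k=\kappa_k,\qquad\|Y_k-\kappa_k\|_{L^q}\le2a_k/m_k.\tag{12}$$

**Truncation.** Let $I_k$ indicate that $k$ is active, so that $\widehat{\mathrm K}=\sum_k\mu_kI_kY_k/\rho_k$. The error $e_k=I_kY_k/\rho_k-\kappa_k$ has mean zero.

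If $m\pi_k\ge1$, then $I_k=\rho_k=1$, and (12) gives $\|e_k\|_{L^q}\le2a_k/(m\pi_k)$. Otherwise $m_k=1$ and $\rho_k=m\pi_k$. In that case $|e_k|\le(|Y_k-\kappa_k|+|\kappa_k|)/\rho_k$, so $\|e_k\|_{L^q}\le3a_k/(m\pi_k)$.

**Summation.** It follows that $\sum_k|\mu_k|\,\|e_k\|_{L^q}\le3\Lambda/m$. By (3), $\widehat{\mathrm K}-\mathrm K=\sum_k\mu_ke_k$, and this series converges absolutely in $L^q$. This proves unbiasedness and the moment bound in (9). Markov's inequality gives the tail bound.

For the last claim, take $m=9/\varepsilon$ and $q=2\lceil\log(1/\delta)\rceil$, and apply Prop. 3.1 with $(1+\eta,C_\eta)$. ∎

### A.2 Proof of Thm. 4.2: A faster rate for a single pair

We may assume the start and stop vectors are nonzero. In expected time $O(M)$, rename the labels that occur as integers at most $M$, and build alias tables so that each walk step below takes constant time.

**Walks.** In $G_1$, start at vertex $i$ with probability $|\mathbf v_1[i]|/\|\mathbf v_1\|_1$. Move from $i$ to $j$ with probability $|\mathbf A_1[i,j]|/\Delta_1$, and die with the remaining probability. Let $p(s)$ be the probability that the labels read begin with the sequence $s$.

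Fix $k$. If the walk survives $k$ steps, let $\theta$ be $\mathbf w_1[\text{end}]/\|\mathbf w_1\|_\infty$ multiplied by the signs of the start entry and of the traversed edge weights. Otherwise let $\theta=0$. For $s$ with $k+1$ letters,

$$a(s):=\mathbb E\big[\theta\,\mathbb I(\text{the walk reads }s)\big]=\frac{\mathbf x_k(G_1)[s]}{\|\mathbf v_1\|_1\|\mathbf w_1\|_\infty\Delta_1^k},\qquad|a(s)|\le p(s).$$

Define $p',\theta',a'$ in the same way for $G_2$. Put $n_k=m\pi_k^{2/3}$. We will estimate $\langle a,a'\rangle$ without bias, with variance at most $3/(Mn_k^3)$, in expected time $O((k+1)Mn_k)$.

**The case $n_k\ge1$.** Let $n=\lceil n_k\rceil$. Call $s$ *heavy* if $p(s)+p'(s)\ge1/n$, and *light* otherwise. There are at most $2n$ heavy sequences of each length, and their prefixes are heavy.

Enumerate the heavy sequences by length. For each heavy $s=c_0\dots c_j$, store in both graphs the row $\mathbf v^\top\mathbf D_{c_0}\mathbf A\cdots\mathbf A\mathbf D_{c_j}$ and its analogue with $|\mathbf v|,|\mathbf A|$. Multiplying these rows by $\mathbf A$ and $|\mathbf A|$ respectively, and grouping entries by label, gives $p$ and $p'$ for all one-letter extensions of $s$ in time $O(M)$. It also gives the rows of the heavy extensions. So $\sum_{s\text{ heavy}}a(s)a'(s)$ is computed exactly in time $O((k+1)Mn)$.

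For the light part, sample $\nu=Mn$ independent walks in each graph, reading sequences $s_i$ and $s'_j$. Use the estimator

$$Z=\nu^{-2}\sum_{i,j}h_{ij},\qquad h_{ij}=\theta_i\theta'_j\,\mathbb I(s_i=s'_j\text{ and }s_i\text{ is light}).$$

Its mean is $\sum_{s\text{ light}}a(s)a'(s)$. To compute it, radix sort the sampled and heavy sequences, and multiply the two weight totals of each light sequence. This takes time $O((k+1)Mn)$.

We have $\mathbb Eh_{ij}^2\le\sum_{s\text{ light}}p(s)p'(s)\le1/n$. The conditional mean of $h_{ij}$ given either of its two walks is at most $1/n$ in absolute value. Hence terms sharing exactly one walk have covariance at most $1/n^2$. Terms sharing no walk are independent. Therefore

$$\operatorname{Var}Z\le\frac1{\nu^2n}+\frac2{\nu n^2}\le\frac3{Mn^3}\le\frac3{Mn_k^3}.$$

**The case $n_k<1$.** Put $\nu_k=Mn_k^3$, and use one $\tau\sim\mathrm{Unif}(0,1)$ for all such $k$. If $\tau>\nu_k$, return zero; this then also holds for all larger $k$. Otherwise, average $\lceil\nu_k\rceil$ independent copies of $\theta\theta'\mathbb I(s=s')$ and divide by $\min(1,\nu_k)$. This estimator is unbiased and has variance at most $1/\nu_k$. Its expected cost is $O((k+1)\nu_k)=O((k+1)Mn_k)$.

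**Summation.** The estimator for length $k$ has standard deviation at most $\sqrt3/(M^{1/2}m^{3/2}\pi_k)$. Multiply it by $\mu_k\prod_i(\|\mathbf v_i\|_1\|\mathbf w_i\|_\infty\Delta_i^k)$ and sum over $k$. The errors are absolutely summable in $L^2$, which gives unbiasedness and the stated bound. Since $\pi_k\le s_\pi(k+1)^{-5}$, the expected time is $O\big(Mm\sum_k(k+1)\pi_k^{2/3}\big)=O(Mm)$. ∎

### A.3 Proof of Thm. 4.3: Lower bounds

**(a)** Take $n=\lfloor1/(2\varepsilon^2)\rfloor$ single-vertex graphs with distinct labels and $\mathbf v=\mathbf w=1$. Their Gram matrix is $\mathbf I_n$. An embedding of dimension $d$ gives an estimate $\widehat{\mathbf K}$ of rank at most $d$, so $\|\widehat{\mathbf K}-\mathbf I_n\|^2\ge n-d$ by the Eckart–Young theorem. Taking expectations gives $\mathbb Ed\ge n-n^2\varepsilon^2\ge n/2$.

**(b)** We use the theorem of Chakrabarti and Regev (2012). Two parties hold $D$-bit strings whose Hamming distance is either at least $D/2+\sqrt D$ or at most $D/2-\sqrt D$. Deciding which, with probability $2/3$, requires $\Omega(D)$ bits of communication, even with shared randomness.

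Put $n=\lfloor1/(4\varepsilon)\rfloor$ and $D=n^2$. Each party reads its string as the edge set $E_i$ of a bipartite graph on the same $n+n$ distinctly labelled vertices. Add $n^2$ isolated vertices, so that $|E_i|\le N$, and take $\mathbf v=\mathbf w=\mathbf 1$. Then

$$\mathrm K(G_1,G_2)=2|E_1\cap E_2|,\qquad\mathrm K_{ii}\le2n^2.$$

The Hamming distance is $|E_1|+|E_2|-\mathrm K(G_1,G_2)$. Once the parties exchange $|E_1|$ and $|E_2|$, the algorithm's output determines this distance to within $2\varepsilon n^2\le n/2$, which decides the problem.

Both parties can simulate the algorithm using shared randomness. For each query, the owner of the matrix sends the $2n$ possibly nonzero entries of the answer, at a cost of $O(n(B+\log n))$ bits. The number of queries is therefore $\Omega(n/(B+\log n))$. ∎
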